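# OPTIMALITY OF POLYNOMIAL DECISION RULES OF UNRESTRICTED DEGREE IS UNDECIDABLE IN THREE-STAGE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restricting the decisions of a multistage convex program to polynomials of a given degree produces a convex semi-infinite program. This paper asks whether optimality among polynomials of all degrees can be characterized without a constraint qualification.

For compact scenario sets and closed convex constraints, a characterization exists: if some polynomial policy is feasible, then finitely many polynomials restore Slater's condition in all large degrees at once. But the characterization cannot be made effective. We construct three-stage robust linear programs with a constant constraint matrix, an affine right-hand side, relatively complete recourse and one fixed polytope of scenarios. For these programs no algorithm decides whether a given constant policy is optimal among polynomial policies, or whether polynomial policies approach the true optimum. The same undecidability holds for real analytic policies. It also holds on a fixed box if the coefficients may depend affinely on the scenario. An application to constrained Chebyshev approximation is given.

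## 1. INTRODUCTION

In a multistage program the data are revealed gradually, and each decision may depend only on the data already seen. A standard way to obtain finitely many variables is to let the decisions be affine [6] or polynomial [4], [7] functions of the data. Each degree then gives a semi-infinite program. Chebyshev approximation with side constraints is the case of a single observation.

Ben-Tal, Kerzner and Zlobec [5] sought a test of optimality for convex semi-infinite programs that requires no constraint qualification. They stressed the role of the non-binding constraints, and they treated a constrained Chebyshev problem in which the Kuhn–Tucker conditions fail. Later work removes the qualification by first regularizing the program [9], [15]. For semialgebraic data and a fixed degree, optimality is in any case decidable, by Tarski's theorem [8].

The degree, however, is chosen by the user, who needs to know whether raising it can help. Under strict feasibility, polynomials are known to approach the true optimum in several models, and this can fail otherwise; see [3, Theorem 4 and Example 1]. We study the general case and obtain two results.

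The first is that the regularization sought in [5] exists for all degrees simultaneously, for any number of stages, provided the scenario set is compact and the constraints are closed and convex. For semialgebraic data with algebraic coefficients, it follows that the limit of the optimal values is an algebraic number whenever it is finite.

The second and main result is that, with three stages, no algorithm can find this regularization or this limit. Nor can any system of finite certificates establish optimality in all cases. This holds for linear programs whose only uncertainty is an affine right-hand side on a polytope. In our examples the true optimum is attained by an explicit piecewise affine policy. The reduction needs three stages; we make no undecidability claim for two.

The closest earlier results known to us are the following.

- Acquistapace, Andradas and Broglia [2] gave a procedure for deciding whether two semialgebraic sets are separated by a polynomial. This is a convex problem of unrestricted degree with a single observation.
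- Hardness results for robust linear programs, such as [6] and [17], concern decidable problems.
- Polynomial solvability is undecidable for nonlinear equations [11] and for linear partial differential equations with polynomial coefficients [1]. From [1] and [12] we borrow the encoding of a Diophantine equation by Euler operators.
- The finite generation argument in Section 2 is related to the order units in ideals studied in [10].

The programs of our main construction contain no nonlinear terms, derivatives or variable coefficients. The new point is that nonanticipativity, acting through non-binding constraints near one scenario, can simulate differentiation.

Section 2 contains the characterization of optimality. Section 3 encodes Diophantine equations by functional equations with constant coefficients, and Section 4 turns these into three-stage programs. The undecidability theorem is in Section 5, and Chebyshev approximation is treated in Section 6.

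## 2. CHARACTERIZATION THEOREMS

The scenario $t=(t_1,\dots,t_H)$ is revealed in $H$ blocks and ranges over a nonempty compact set $T\subset\mathbb R^\ell$. Write $t_{[h]}=(t_1,\dots,t_h)$, and let $T_h$ be the corresponding projection of $T$. A *policy* is a tuple $x=(x_0,\dots,x_H)$, where $x_0\in\mathbb R^{n_0}$ is constant and $x_h:T_h\to\mathbb R^{n_h}$. Thus there are $H+1$ stages. Consider

$$\text{(P)}\qquad \text{Min } f^0(x_0)\quad\text{s.t.}\quad x(t)\in K(t)\ \text{ for all } t\in T,$$

where $f^0$ is linear and every $K(t)$ is closed and convex. A worst-case convex cost can be included by adding a coordinate to $x_0$.

Put $A_0=\mathbb R$ and $A_h=\mathbb R[t_{[h]}]$. A policy is *polynomial* if $x_h\in A_h^{n_h}$ for all $h$. The infima in (P) over all policies, over polynomial policies, and over polynomial policies of degree at most $d$ are denoted by $\mu_*$, $\mu_\infty$ and $\mu_d$. Clearly $\mu_d\downarrow\mu_\infty\ge\mu_*$.

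**Definition 1.** A *Slater system* consists of polynomial policies $p,q_1,\dots,q_m$ and stages $h(1),\dots,h(m)$ such that $q_i$ vanishes in all stages before $h(i)$, and

$$\text{(A)}\qquad p(t)+\sum_i c_iq_i(t)\in K(t)\quad\text{for all } t\in T,\ c\in[-1,1]^m .$$

Call $\varphi=(\varphi_1,\dots,\varphi_m)$ *admissible* if $\varphi_i\in A_{h(i)}$ for all $i$. Then $p+\sum\varphi_iq_i$ is a polynomial policy. The system is *complete* if every feasible polynomial policy has this form.

**THEOREM 1.** *If (P) has a feasible polynomial policy, then it has a complete Slater system.*

*Proof.* Let $S$ be the convex set of feasible polynomial policies, and let $L$ be the linear span of $S-S$. Let $L_h$ consist of the elements of $L$ that vanish in all stages before $h$.

The stage-$h$ components of the elements of $L_h$ generate a submodule of $A_h^{n_h}$. By Hilbert's basis theorem, the components of finitely many elements already generate it. Collect these elements, for all $h$, as $q_1,\dots,q_m$, and let $h(i)$ be the stage for which $q_i$ was chosen.

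The $q_i$ are linear combinations of differences of finitely many members of $S$. Let $p$ be the mean of these members. It lies in the relative interior of their convex hull, so (A) holds after the $q_i$ are scaled down.

If $\psi\in A_{h(i)}$, then $\psi$ is bounded on $T$. By (A), $p+\varepsilon\psi q_i\in S$ for small $\varepsilon>0$, and hence $\psi q_i\in L_{h(i)}$. Any element of $L_h$ can therefore be moved into $L_{h+1}$ by subtracting a sum $\sum_{h(i)=h}\varphi_iq_i$ with $\varphi_i\in A_h$. For $x\in S$, apply this successively to $x-p\in L_0$. Since $L_{H+1}=\{0\}$, the system is complete. ∎

Given a Slater system, define

$$\gamma(c,t)=\inf\Big\{\lambda>0:\ p(t)+\lambda^{-1}\sum_i c_iq_i(t)\in K(t)\Big\}.$$

This function is sublinear in $c$, and $0\le\gamma(c,t)\le\|c\|_\infty$. Hence the set

$$\Theta=\operatorname{cl}\{(t,\zeta)\in T\times\mathbb R^m:\ \zeta\cdot c\le\gamma(c,t)\text{ for all }c\}$$

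is compact. The function $\bar\gamma(c,t)=\max\{\zeta\cdot c:(t,\zeta)\in\Theta\}$ is upper semicontinuous, and sublinear in $c$. An admissible $\varphi$ is continuous, so $p+\sum\varphi_iq_i$ is feasible if, and only if,

$$\text{(B)}\qquad \zeta\cdot\varphi(t)\le1\quad\text{for all }(t,\zeta)\in\Theta .$$

The point $\varphi=0$ satisfies (B) strictly. The indices added by the closure record the limiting effect of the non-binding constraints.

Let $c_h$ now denote the block of coordinates of $c$ with $h(i)=h$, and put $c_{[h]}=(c_0,\dots,c_h)$. Set $\Omega_H=\{(t,c):t\in T,\ \bar\gamma(c,t)<1\}$. Going backwards, let $\Omega_{h-1}$ consist of the pairs $(t_{[h-1]},c_{[h-1]})$, with $t_{[h-1]}\in T_{h-1}$, such that

$$\text{for every } t_h \text{ with } t_{[h]}\in T_h \text{ there is } c_h \text{ with } (t_{[h]},c_{[h]})\in\Omega_h .$$

Finally, let $\mu(p,q)$ be the infimum of the cost of $p+\sum c_iq_i$ over $c_0\in\Omega_0$. This cost depends only on $c_0$.

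**THEOREM 2.** *Every Slater system satisfies $\mu_\infty\le\mu(p,q)$. For a complete system the following hold.*

*(i) $\mu_\infty=\mu(p,q)$. Thus a feasible polynomial policy is optimal among all polynomial policies if, and only if, its cost is $\mu(p,q)$.*

*(ii) Let $d\ge\deg p$. Let $\Phi_d$ be a finite-dimensional space of admissible $\varphi$ whose sums $\sum\varphi_iq_i$ are exactly all such sums of degree at most $d$. A feasible $\varphi^*\in\Phi_d$ is optimal in degree $d$ if, and only if, there are finitely many $(t^j,\zeta^j)\in\Theta$ and $\lambda_j\ge0$ such that $\zeta^j\cdot\varphi^*(t^j)=1$ and*

$$f^0\Big(\sum_i\varphi_iq_{i,0}\Big)+\sum_j\lambda_j\,\zeta^j\cdot\varphi(t^j)=0\quad\text{for all }\varphi\in\Phi_d .$$

*Here $q_{i,0}$ is the stage-0 component of $q_i$.*

*Proof.* Each $\Omega_h$ has convex fibres over $T_h$ and is relatively open. Both properties hold for $h=H$. They pass from $h$ to $h-1$; for openness one uses the compactness of $T_h$.

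Let $c_0\in\Omega_0$. Suppose that polynomials for the stages before $h$ have been found, with graph in $\Omega_{h-1}$. Every point of $T_h$ then has a neighbourhood on which one constant $c_h$ continues them into $\Omega_h$. A partition of unity gives a continuous continuation. By compactness and the Weierstrass theorem, there is also a polynomial one. After $H$ steps we have an admissible $\varphi$ satisfying (B) and starting with $c_0$. Hence $\mu_\infty\le\mu(p,q)$.

Conversely, suppose that $\varphi$ satisfies (B), and let $0<\lambda<1$. The graph of $\lambda\varphi$ lies in $\Omega_H$. By backward induction, its stage-0 block lies in $\Omega_0$. Letting $\lambda\to1$ and using completeness proves (i).

Statement (ii) is the Kuhn–Tucker theorem for a linear semi-infinite program with a compact index set, continuous data and a Slater point [14], applied to (B). ∎

**Corollary 1.** *Suppose that $T$, the graph of $K$ and $f^0$ are semialgebraic over the real algebraic numbers. Then $\mu_\infty$ is algebraic or infinite. There is an algorithm which outputs a nonincreasing sequence that is eventually equal to $\mu_\infty$.*

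*Proof.* In each degree the feasible policies form a semialgebraic set. Its affine hull is spanned by its points with algebraic coordinates. The proof of Theorem 1, carried out over the real algebraic numbers, therefore gives a complete system with algebraic coefficients whenever a polynomial policy is feasible.

By Tarski's theorem, (A) can be checked and $\mu(p,q)$ can be computed for every candidate system with algebraic coefficients. Enumerate the candidates and output the running minimum, starting with $+\infty$. ∎

We shall show that no algorithm can tell when this sequence has reached its limit.

## 3. FUNCTIONAL EQUATIONS WITH CONSTANT COEFFICIENTS

Fix integers $k,b\ge1$, and put

$$R=2^b\,b!,\qquad \xi^*=(1,\dots,1,0)\in\mathbb R^{k+1}.$$

Throughout, $D(\alpha)=\sum_{|\beta|\le b}D_\beta\alpha^\beta$ is a polynomial in $k$ variables with integer coefficients. A *zero* of $D$ means a zero in $\mathbb N^k$, where $0\in\mathbb N$.

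**Lemma 1.** *One can construct a system*

$$\text{(E)}\qquad \sum_{j=1}^J c_{ij}\,u_j(B_{ij}\xi)=0\quad\text{for all }\xi\in\mathbb R^{k+1},\qquad i=1,\dots,I,$$

*with integers $c_{ij}$ and square integer matrices $B_{ij}$, having the following properties.*

*(a) $\|B_{ij}\|_\infty\le2$ and $|c_{i1}|\le1$. Only the coefficients $c_{Ij}$ of the last equation depend on $D$.*

*(b) If polynomials $u_j$ solve (E) and $u_1(\xi^*)\neq0$, then $D$ has a zero $\alpha$ with $|\alpha|\le\deg u_1$.*

*(c) If $D$ has a zero, then (E) has a polynomial solution such that $u_1(\xi^*)=1$, $|u_1|\le1$ on $[-1,1]^{k+1}$, and $|u_j|\le R$ on $[-\frac14,\frac14]^{k+1}$ for all $j$.*

*Proof.* Write $\xi=(z,w)\in\mathbb R^k\times\mathbb R$. Introduce unknowns $F_\beta$ for $|\beta|\le b$, and $G_\beta,C_\beta$ for $0<|\beta|\le b$. For each $\beta\ne0$ choose $\nu$ with $\beta_\nu>0$, put $\beta'=\beta-e_\nu$, and impose

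$$F_{\beta'}(z+we_\nu,0)-F_{\beta'}(z,0)=G_\beta(z,w)+C_\beta(z,2w)-2C_\beta(z,w),\tag{1}$$

$$G_\beta(z,2w)=2G_\beta(z,w),\qquad F_\beta(z,0)=G_\beta(z,z_\nu).\tag{2}$$

The last equation is

$$\sum_\beta D_\beta F_\beta(z,0)=0.\tag{3}$$

Replace every occurrence of an unknown in (1)–(3) by a new unknown, and add an equation identifying it with the old one. Each unknown then occurs at most once in each equation. For an absent unknown put $c_{ij}=0$ and $B_{ij}=0$. With $u_1=F_0$, the system has the form (E) and satisfies (a).

Consider a polynomial solution. By (2), $G_\beta$ is $w$ times a polynomial in $z$. The coefficient of $w$ in $C_\beta(z,2w)-2C_\beta(z,w)$ is zero. Comparing the coefficients of $w$ in (1) gives

$$G_\beta(z,w)=w\,\partial_\nu F_{\beta'}(z,0).$$

Put $\theta_\nu=z_\nu\partial_\nu$. Then (2) gives $F_\beta(\cdot,0)=\theta^\beta F_0(\cdot,0)$, and (3) becomes $D(\theta)F_0(\cdot,0)=0$. Since $D(\theta)z^\alpha=D(\alpha)z^\alpha$, the exponent of every monomial of $F_0(\cdot,0)$ is a zero of $D$. This proves (b).

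Now let $D(\alpha)=0$, and take $F_\beta=\alpha^\beta z^\alpha$. Expand the left side of (1) as $\sum_{l\ge1}h_l(z)w^l$, and take

$$G_\beta=h_1w,\qquad C_\beta=\sum_{l\ge2}\frac{h_lw^l}{2^l-2}.$$

These polynomials solve (1)–(3). On $[-\frac14,\frac14]^{k+1}$ the binomial theorem gives $\sum_l|h_lw^l|\le\alpha^{\beta'}2^{-|\alpha|}$, and also $|F_\beta|\le\alpha^\beta2^{-|\alpha|}$. Finally, $N^l2^{-N}\le l!/(\ln2)^l\le R$ for all $N\ge0$ and $l\le b$. This proves (c). ∎

It is essential below that the bound $R$ does not depend on the zero $\alpha$.

## 4. THREE-STAGE LINEAR PROGRAMS

The following example shows the mechanism of the construction.

**Example 1.** Let $x$ and $y$ be polynomials, with $x(s)=s^N+\cdots$ depending only on $s$. Suppose that

$$|y(s,v_1,v_2)|\le x(s)\quad\text{whenever } 0\le v_1\le s\le1,\ \ 0\le v_2\le1 .$$

Magnifying a neighbourhood of the origin shows that $y$ has no terms of degree below $N$. It also shows that the part of $y$ of degree $N$ is bounded by $s^N$ on the cone $0\le v_1\le s$, $v_2\ge0$. That part is therefore independent of $v_2$. So inequalities on a compact set force an exact invariance, in a degree $N$ which the constraints do not fix.

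We impose one such invariance for each unknown of (E). Put $n=1+I(k+2)$. Split the coordinates of $v\in\mathbb R^n$ into $\Lambda_0=\{1\}$ and blocks $\Lambda_1,\dots,\Lambda_I$ of size $k+2$. For $i\ge1$, let $v^{(i)}$ consist of the first $k+1$ coordinates in $\Lambda_i$. Define the linear maps

$$r(v)=\sum_\nu v_\nu,\qquad \rho_j(v)=v_1\xi_j+\frac18\sum_{i=1}^IB_{ij}v^{(i)},$$

where $\xi_1=\xi^*$ and $\xi_j=0$ for $j>1$. For $v\ge0$,

$$\|\rho_1(v)\|_\infty\le r(v),\qquad \|\rho_j(v)\|_\infty\le \tfrac14 r(v)\quad(j>1).\tag{4}$$

Let $W_j=\{w\in[-1,1]^n: r(w)=0,\ \rho_j(w)=0\}$. The scenario set $T$ consists of all $t=(s,v,\tau)\in\mathbb R\times\mathbb R^n\times\mathbb R^J$ that can be written as

$$s=\sigma+r(v^+),\qquad v=v^++\sum_j\tau_jw_j,\tag{5}$$

with

$$\sigma\ge0,\quad v^+\ge0,\quad\tau\ge0,\quad w_j\in W_j,\quad \sigma/3+r(v^+)+|\tau|\le1 .$$

Here $|\tau|=\sum\tau_j$. Equivalently, $T$ is the convex hull of the points $0$, $(3,0,0)$, $(1,e_\nu,0)$ and the polytopes $\{0\}\times W_j\times\{e_j\}$. It is a rational polytope with interior points and does not depend on $D$. The coordinate $s$ ranges over $[0,3]$, and $r(v)=r(v^+)\in[0,1]$.

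Note that $\sigma=s-r(v)$ is a linear function of $t$. So are

$$\delta_j=\sigma+\sum_{l\ne j}\tau_l,\qquad d_i=\sigma+\sum_{\nu\notin\Lambda_i}v_\nu+(n+1)|\tau| ,$$

for $1\le j\le J$ and $0\le i\le I$. By (5),

$$d_i\ge\sigma+\sum_{\nu\notin\Lambda_i}v^+_\nu+|\tau|,\qquad\text{and hence}\qquad d_0+d_i\ge s\quad(i\ge1).\tag{6}$$

First a number $x_0$ is chosen. Then $s$ is observed and a number $x_1(s)$ is chosen. Finally $(v,\tau)$ is observed and $y(t)\in\mathbb R^J$ is chosen. The problem $(\mathrm L_D)$ is to minimize $x_0$ subject to the following constraints, for all $t\in T$:

$$\begin{aligned}
&\text{(C0)}&& 0\le x_0\le1,\qquad s-2-x_0\le x_1,\\
&\text{(C1)}&& 0\le x_1\le2s,\\
&\text{(C2)}&& |y_j|\le R(x_1+2\delta_j), && j=1,\dots,J,\\
&\text{(C3)}&& \Big|\sum_jc_{ij}y_j\Big|\le2d_i, && i=1,\dots,I,\\
&\text{(C4)}&& x_1-y_1\le2d_0 .
\end{aligned}$$

Each absolute value stands for two linear inequalities. The constraint matrix is constant, the right-hand side is affine in $t$, and all feasible decisions are bounded.

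**Lemma 2.** *Suppose that $x_1$ and $y$ are of class $C^\infty$ near the origin and satisfy (C1)–(C4). If $x_1$ vanishes to a finite order $N$ at $s=0$, then $D$ has a zero $\alpha$ with $|\alpha|\le N$.*

*Proof.* By (C1), $x_1(s)=\kappa s^N+O(s^{N+1})$ with $\kappa>0$. Let $Y_j$ be the homogeneous part of degree $N$ in the Taylor series of $y_j$ at the origin.

Let $\Gamma_j$ be the cone generated by the face $\delta_j=0$ of $T$. For $t\in\Gamma_j$ and small $\varepsilon>0$, constraint (C2) gives $|y_j(\varepsilon t)|\le Rx_1(\varepsilon s)$. Consequently

$$y_j(\varepsilon t)=\varepsilon^NY_j(t)+O(\varepsilon^{N+1}),\qquad |Y_j(t)|\le R\kappa s^N .\tag{7}$$

For $v\ge0$, $w\in W_j$ and $\lambda\ge0$, the point $(r(v),v+\lambda w,\lambda e_j)$ lies in $\Gamma_j$. Its first coordinate does not depend on $\lambda$. By (7), the value of $Y_j$ at this point is a polynomial in $\lambda$ that is bounded on $[0,\infty)$, and so it is constant. Writing $\hat Y_j(v)=Y_j(r(v),v,0)$, we obtain

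$$Y_j(r(v),v+\lambda w,\lambda e_j)=\hat Y_j(v).\tag{8}$$

Being a polynomial identity, (8) holds for all $v\in\mathbb R^n$ and $\lambda\in\mathbb R$.

Apply (8) also with $(v+\lambda w,0)$ in place of $(v,w)$. Since $r(w)=0$, the left side is unchanged. Therefore $\hat Y_j(v+\lambda w)=\hat Y_j(v)$. The polytope $W_j$ spans the common kernel of $r$ and $\rho_j$. It follows that

$$\hat Y_j(v)=Q_j(r(v),\rho_j(v))$$

for some form $Q_j$ of degree $N$. Put $u_j=Q_j(1,\cdot)$.

Let $i\ge1$, and let $v\ge0$ be supported on $\Lambda_i$. Then $d_i=0$ on the ray through $(r(v),v,0)$, so (C3) gives $\sum_jc_{ij}\hat Y_j(v)=0$. This identity extends to all $v$ supported on $\Lambda_i$. For such $v$ we have $\rho_j(v)=B_{ij}v^{(i)}/8$, and $(r(v),v^{(i)})$ takes all values in $\mathbb R^{k+2}$. Hence the $u_j$ solve (E).

Finally, the point $(1,e_1,0)$ lies in $\Gamma_1$, and $d_0=0$ on its ray. By (C4) and (7), $u_1(\xi^*)\ge\kappa>0$. Lemma 1(b) completes the proof. ∎

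**Lemma 3.** *Suppose that $D$ has a zero. Let $g\in C^1[0,3]$ satisfy $g\ge0$, $|g'|<2$, and $g=0$ on $[0,1]$. Then there are polynomials $x_1(s)$ and $y(t)$ satisfying (C1)–(C4), with $x_1$ arbitrarily close to $g$ in the uniform norm.*

*Proof.* Take the $u_j$ of Lemma 1(c) and an integer $N\ge1$ at least as large as their degrees. Let $Q_j(r,\xi)=r^Nu_j(\xi/r)$, a form of degree $N$.

The function $g(s)/s^N$, extended by zero at $s=0$, is nonnegative and of class $C^1$. Approximate it in $C^1[0,3]$ by polynomials $\psi$ that are nonnegative on $[0,3]$, and put

$$x_1(s)=s^N\psi(s),\qquad y_j(t)=\eta_j(v)=\psi(r(v))\,Q_j(r(v),\rho_j(v)).$$

For a close enough approximation, $|x_1'|\le2$ on $[0,3]$. Since $x_1(0)=0$, constraint (C1) holds. Moreover

$$|x_1(s)-x_1(r(v))|\le2\sigma .\tag{9}$$

Let $V$ be the projection of $T$ onto the $v$-coordinates. It is compact and convex, and $0\le r\le1$ on it. Since $\psi\to0$ in $C^1[0,1]$, we may assume that each of the functions

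$$\eta_j,\qquad \sum_jc_{ij}\eta_j,\qquad x_1\circ r-\eta_1$$

is 1-Lipschitz on $V$ in the maximum norm.

Fix $t\in T$ and a representation (5). By (4) and Lemma 1(c),

$$|\eta_j(v^++\tau_jw_j)|=|\eta_j(v^+)|\le R\,x_1(r(v)).$$

The point $v^++\tau_jw_j$ lies in $V$, within distance $\sum_{l\ne j}\tau_l$ of $v$. Together with (9), this gives

$$|y_j|\le Rx_1(s)+2R\sigma+\sum_{l\ne j}\tau_l ,$$

which implies (C2).

Let $v^{[i]}\in V$ be obtained from $v^+$ by setting its coordinates outside $\Lambda_i$ to zero. By (6), $\|v-v^{[i]}\|_\infty\le d_i-\sigma$. For $i\ge1$, equation (E) shows that $\sum_jc_{ij}\eta_j$ vanishes at $v^{[i]}$. This gives (C3).

Since $u_1(\xi^*)=1$, the function $x_1\circ r-\eta_1$ vanishes at $v^{[0]}$. Hence $x_1(s)-y_1\le2\sigma+(d_0-\sigma)\le2d_0$, which is (C4). ∎

Recall that a program has *relatively complete recourse* if any decisions satisfying the constraints of their own stages can be continued feasibly, whatever is observed next. By the *constant policy* we mean $x_0=1$ with all other decisions zero.

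**THEOREM 3.** *Problem $(\mathrm L_D)$ has relatively complete recourse. Moreover:*

*(i) The constant policy is feasible, and a continuous policy attains $\mu_*=0$.*

*(ii) If $D$ has a zero, then a feasible polynomial policy has cost $0$.*

*(iii) If $D$ has no zero, then every feasible real analytic policy has $x_1\equiv0$ and cost at least $1$.*

*Proof.* For any $x_0\in[0,1]$, the choice $x_1=(s-2)_+$ satisfies (C0) and (C1). For any $x_1\in[0,2s]$, take $y_1=(x_1-2d_0)_+$ and $y_j=0$ for $j>1$. Then (C2) and (C4) hold. By (6) we have $y_1\le2d_i$ for $i\ge1$. Since $|c_{i1}|\le1$, (C3) holds as well. This proves that the recourse is relatively complete.

The constant policy is plainly feasible. So is the piecewise affine policy

$$x_0=0,\qquad x_1=(s-2)_+,\qquad y=0,$$

because $(s-2)_+\le\sigma\le d_0$. This proves (i).

The function $g(s)=(s-1)_+^2/3$ satisfies the hypotheses of Lemma 3, and $g(s)>s-2$ on $[0,3]$. The lemma therefore gives a polynomial policy with $x_0=0$, proving (ii).

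In case (iii), Lemma 2 shows that $x_1$ vanishes to infinite order at $0$. Being analytic on $[0,3]$, it vanishes identically. Then (C0) at $s=3$ gives $x_0\ge1$. ∎

In $(\mathrm L_D)$ the range of the second observation depends on the first. The next result removes this dependence by allowing uncertain coefficients.

**THEOREM 4.** *One can construct a three-stage linear program $(\mathrm B_D)$ on the box $[0,3]\times[-1,1]^n$, with rational data affine in the scenario, for which statements (i)–(iii) of Theorem 3 hold.*

*Proof.* The observations are $s$ and then $v$. The decisions are $x_0$, then $x_1(s)$, and then $y_j,z_j,a_{i\nu}$, which depend on $(s,v)$. Minimize $x_0$ subject to $x_0\ge0$, $x_1\ge0$, $x_1\ge s-2-x_0$ and

$$z_j\ge0,\qquad |y_j|\le2Rx_1+z_j\big(16\|\rho_j(v)\|_2^2-s^2\big),\tag{10}$$

$$\sum_jc_{ij}y_j=\sum_{\nu\notin\Lambda_i}v_\nu a_{i\nu}\qquad(1\le i\le I),\tag{11}$$

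$$y_1-x_1=(s-v_1)a_{01}+\sum_{\nu\ne1}v_\nu a_{0\nu}.\tag{12}$$

The quadratic coefficients in (10) become affine if we introduce last-stage variables equal to $sz_j$ and $v_\nu z_j$.

(i) The constant policy is feasible. For a continuous policy of cost $0$, take $x_1=(s-2)_+$. Put $a_{01}=-x_1/(s-v_1)$ for $s\ge2$ and $a_{01}=0$ for $s\le2$, and let all other variables be zero.

(ii) Take the $u_j$ of Lemma 1(c), and put $Z(\xi)=R(16\|\xi\|_2^2)^M$. We claim that, for a large integer $M$,

$$|u_j(\xi)|\le2R+Z(\xi)\big(16\|\xi\|_2^2-1\big)\quad\text{for all }\xi\text{ and }j.$$

On the ball of radius $1/4$, the right side is at least $R$. On a slightly larger ball, $|u_j|\le2R$ by continuity, and outside the smaller ball the last term is nonnegative. Outside the larger ball, the last term dominates $|u_j|$ once $M$ is large. This proves the claim.

Choose $N\ge2M+2$ at least as large as all $\deg u_j$, and put

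$$x_0=0,\qquad x_1=s^N,\qquad y_j=s^Nu_j(\rho_j(v)/s),\qquad z_j=s^{N-2}Z(\rho_j(v)/s).$$

These are polynomials. They satisfy (10), and $x_1\ge s-2$ on $[0,3]$. The left sides of (11) and (12) vanish on the linear subspaces where the coefficients on the respective right sides vanish. Hence polynomial $a_{i\nu}$ exist.

(iii) Suppose that $x_1=\kappa s^N+\cdots$ with $\kappa>0$, and define $Y_j$ as in Lemma 2. On the cone $4\|\rho_j(v)\|_2\le s$, near the origin, (10) gives $|y_j|\le2Rx_1$. Hence $|Y_j|\le2R\kappa s^N$ on the whole cone.

This cone has interior points and is invariant under translation by $\{0\}\times\ker\rho_j$. Therefore $Y_j=Q_j(s,\rho_j(v))$ for a form $Q_j$. Restricting (11) to vectors $v$ supported on $\Lambda_i$ shows that the polynomials $u_j=Q_j(1,\cdot)$ solve (E). Restricting (12) to the ray through $(1,e_1)$ gives $u_1(\xi^*)=\kappa$. By Lemma 1(b), $D$ has a zero.

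So if $D$ has no zero, then $x_1\equiv0$ and $x_0\ge1$. ∎

**Remark 1.** The two simplifications cannot be made together. Suppose that $T$ is a box and that only an affine right-hand side is uncertain. Interpolating any feasible policy multilinearly from the vertices of $T$ gives a feasible polynomial policy of the same cost. In that case $\mu_\infty=\mu_*$.

## 5. UNDECIDABILITY OF OPTIMALITY

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [16] in the following form. There is an integer polynomial $D(e,\alpha)$ such that the set $\mathcal H$ of $e\in\mathbb N$ for which $D(e,\cdot)$ has a zero is a complete recursively enumerable set. In particular, the complement of $\mathcal H$ is not recursively enumerable.

Fix $k$ and $b$ for this polynomial. Let $(\mathrm P_e)$ denote either of the two families $(\mathrm L_{D(e,\cdot)})$ and $(\mathrm B_{D(e,\cdot)})$. Within a family, the scenario set and the numbers of variables and constraints are fixed. Only the coefficients of one two-sided inequality, or of one equation, depend on $e$.

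**THEOREM 5.** *Let $\mathcal C$ be any class of real analytic policies that contains the polynomial policies.*

*(i) The set of $e$ for which the constant policy is optimal in $\mathcal C$ for $(\mathrm P_e)$ is not recursively enumerable.*

*(ii) No algorithm decides whether the infimum of $(\mathrm P_e)$ over $\mathcal C$ equals $\mu_*$. No algorithm computes this infimum with error less than $1/2$.*

*(iii) No computable function of $e$ bounds the least degree in which $\mu_d=\mu_\infty$, or the least degree of a complete Slater system.*

*Proof.* By Theorems 3 and 4, the infimum over $\mathcal C$ is $0=\mu_*$ if $e\in\mathcal H$, and it is $1$ otherwise. In both cases it is attained by a polynomial policy. This proves (i) and (ii).

For a given $d$, the value $\mu_d$ is computable by Tarski's theorem. A computable bound on the first degree in (iii) would therefore decide $\mathcal H$.

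Now consider a complete Slater system of degree at most $d$. If $e\in\mathcal H$, some feasible polynomial policy has $x_1\not\equiv0$. By completeness, the same is true of one of the feasible policies $p$, $p+q_i$, all of which have degree at most $d$. If $e\notin\mathcal H$, there is no such policy in any degree. The existence of one of degree at most $d$ is decidable. A computable bound on $d$ would thus again decide $\mathcal H$. ∎

**Remark 2.** Part (i) rules out every effective optimality condition of the form "the policy is optimal if, and only if, there is a finite certificate that passes a given test". Such a condition would enumerate the optimal instances. This includes certificates made of finitely many real indices and multipliers, subject to computable semialgebraic conditions, since their existence is decidable for each size.

**Remark 3.** For semialgebraic data with algebraic coefficients, $\mu_*$ is computable by Tarski's theorem. By Corollary 1, the set of programs with $\mu_\infty=\mu_*$ is recursively enumerable. The proof of Theorem 5 shows that it is complete among such sets.

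**Remark 4.** The conclusion also applies to expected costs. In $(\mathrm L_D)$, let $x_0$ depend on $s$, and minimize its expectation under the uniform distribution on $T$. The infimum over analytic policies is $0$ if $D$ has a zero. Otherwise it is at least $\mathbb E(s-2)_+>0$.

**Example 2.** Take $k=b=2$ and $D=\alpha_1^2-61(\alpha_2+1)^2-1$. The least solution of this Pell equation is $\alpha=(1766319049,\ 226153979)$. By Lemma 2, problem $(\mathrm L_D)$ has $\mu_d=1$ for every $d<1992473028$. By Theorem 3, $\mu_d=0$ for all large $d$.

## 6. AN APPLICATION TO CHEBYSHEV APPROXIMATION

We first illustrate Section 2 on the side constraints of [5, Example 9], which come from [13].

**Example 3.** Consider polynomials $x$ satisfying

$$-t\le x(t)\le t^2\quad\text{for all }t\in[0,1].$$

All of them vanish at $0$. Hence $p=-t/2$ and $q=t/2$ form a complete Slater system for these constraints. With $x=p+\varphi q$, condition (B) becomes

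$$-1\le\varphi(t)\le1+2t\quad\text{for all }t\in[0,1].$$

This has a Slater point in every degree. The inequality $\varphi(0)\le1$, that is $x'(0)\le0$, is added by the closure in the definition of $\Theta$.

For affine $x$ this inequality gives $x(1)\le0$, so the error in approximating $t^4$ is at least $1$. Thus $x=0$ is a best affine approximation, as was found in [5].

When the side constraints involve auxiliary polynomials in further variables, even the limit of the errors can be uncomputable from the data. Put $f(s)=(s-2)_+$, and consider

$$\text{(MM)}\qquad \inf\ \max_{0\le s\le3}|f(s)-x_1(s)|$$

over all polynomials $x_1(s)$ and $y(t)$ that satisfy (C1)–(C4) with $D=D(e,\cdot)$. The function $f$ itself satisfies these constraints, with $y=0$. So does the polynomial $x_1=0$.

**Corollary 2.** *The value of (MM) is $0$ if $e\in\mathcal H$, and $1$ otherwise. Hence it is undecidable whether $f$ is a uniform limit of feasible polynomials, and whether $0$ is a best approximation to $f$.*

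*Proof.* The function $f$ is a uniform limit of functions $g$ satisfying the hypotheses of Lemma 3. This gives the value $0$ for $e\in\mathcal H$. For $e\notin\mathcal H$, Lemma 2 forces $x_1=0$, and the error is $f(3)=1$. ∎
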